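# A short proof of asymptotic normality for the robust adjusted profile score in summary-data Mendelian randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust adjusted profile score (RAPS) of Zhao, Wang, Hemani, Bowden and Small estimates a causal effect from many weak and pleiotropic genetic instruments. Its asymptotic normality was originally proved by analyzing two non-robust estimators and then extending the calculations to a robust loss. We give a direct proof of about one page. The standardized residual and its derivative satisfy a closed linear system of differential equations. With this system, parity gives the expected Jacobian of the score, and after a change of units one envelope controls every error term. The proof needs less smoothness than the original and covers the squared error loss at the same time. Short separate arguments treat Huber's loss and recover the limit theorems for the non-robust estimators, one of them without its side conditions.

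## 1. Introduction

Epidemiologists often need the effect of an exposure on an outcome when some confounders cannot be measured. Mendelian randomization (MR) approaches this problem by using genetic variants as instrumental variables. Usually only summary statistics are available, and the instruments are numerous, weak and not exactly valid.

Zhao, Wang, Hemani, Bowden and Small [13] introduced the RAPS estimator for this setting. Their theory culminates in its central limit theorem, Theorem 5.2 of [13]. Our purpose is to give a simpler proof of that theorem. The whole proof is in Appendix A.1, and it uses no result from [13].

### 1.1. Model for the summary data

For each variant $j=1,\dots,p$ we observe its estimated association $\hat\gamma_j$ with the exposure and $\hat\Gamma_j$ with the outcome. The causal effect is a fixed number $\beta_0$. The variants also have independent $\mathrm N(0,\tau_0^2)$ direct effects on the outcome, which is known as systematic pleiotropy. Integrating these effects out of Model 2 of [13] gives the following.

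**Assumption 1.** The $2p$ variables $\hat\gamma_j\sim \mathrm N(\gamma_j,\sigma_{Xj}^2)$ and $\hat\Gamma_j\sim \mathrm N(\beta_0\gamma_j,\sigma_{Yj}^2+\tau_0^2)$ are independent, and $\sigma_{Xj}^2,\sigma_{Yj}^2$ are known.

Limits are taken as the sample size $n\to\infty$. The number $p$, the vector $\gamma=(\gamma_j)$ and the variances may depend on $n$.

**Assumption 2** (Measurement error). All $\sigma_{Xj}^2$ and $\sigma_{Yj}^2$ lie in $[c_\sigma/n,\,c_\sigma'/n]$, for positive constants $c_\sigma,c'_\sigma$.

**Assumption 3** (Total genetic effects). $\|\gamma\|_2=\Theta(1)$ and $p\tau_0^2=O(1)$.

### 1.2. Earlier work and organization of the paper

The only earlier proof known to us is the original one [13, Appendices B.2 and B.5–B.7]. It is long for three reasons.

1. *Three passes.* It treats the profile score, then the adjusted profile score, and then RAPS. Each pass draws on the previous one, and there are eight lemmas in all.
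2. *Moments.* The moments for the squared error loss are found by expanding Gaussian polynomials. The robust moments are then related to them entry by entry.
3. *Remainders.* The two parameters have different scales. The four entries of the Jacobian receive separate variance bounds, first for the squared error loss and again for the robust loss. The second derivatives of the score must then be bounded too.

We also linearize the estimating equations, but we do so once. The differential system (2.3) and a parity argument replace the moment calculations. A change of units and one envelope replace the remainder calculations. We expand no Gaussian polynomial and compute no second derivative of the score.

Several ingredients are borrowed. Dominating the derivatives of an estimating function by an envelope goes back to Cramér [2]; see [7, Section 5.6]. The independence of the residual and its derivative is used in [13], together with parity and Gaussian integration by parts. The same independence underlies the tests of Kleibergen [3] and Moreira [4], their MR versions [9], and the estimating equations of [12].

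Related theory concerns other estimators or other sampling models. Robust orthogonal regression is studied in [1, 11], and many weak moment conditions with individual data in [5]. Ye, Shao and Kang [10] analyze an explicit estimator that has no robust loss. RAPS is extended to several exposures in [8]. The recent comparison by Tse [6] presents the profile score theorem with the lemmas and side conditions of [13].

Section 2 states the main theorem. Section 3, which is not needed for it, treats the two non-robust estimators. Section 4 is a brief discussion, and the proofs are in Appendix A.

## 2. General loss: A closed system for the residual

### 2.1. The residual and its derivatives

Define the following functions of $(\beta,\tau^2)$:

$$
\begin{gathered}
s_j^2=\sigma_{Xj}^2\beta^2+\sigma_{Yj}^2+\tau^2,\qquad
t_j=\frac{\hat\Gamma_j-\beta\hat\gamma_j}{s_j},\qquad
u_j=-\frac{\partial t_j}{\partial\beta},\\
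m_j=\frac{\gamma_j}{s_j},\qquad
k_j=\frac{\sigma_{Xj}^2}{s_j^2},\qquad
\omega_j^2=\frac{\sigma_{Xj}^2(\sigma_{Yj}^2+\tau^2)}{s_j^4}.
\end{gathered}\tag{2.1}
$$

For a loss function $\rho$ and $R\sim\mathrm N(0,1)$, put

$$
\delta=\mathbb E[R\rho'(R)],\quad c_1=\mathbb E[\rho'(R)^2],\quad
c_2=\tfrac12\operatorname{Var}(R\rho'(R)),\quad c_3=\mathbb E[R^2\rho''(R)],
$$

and let $\chi(r)=r\rho'(r)-\delta$. A RAPS estimator is a root $(\hat\beta,\hat\tau^2)$ of

$$
\psi=\begin{pmatrix}\psi_1\\ \psi_2\end{pmatrix}=\sum_{j=1}^p\phi_j,\qquad
\phi_j=\begin{pmatrix}\rho'(t_j)\,u_j\\ k_j\,\chi(t_j)\end{pmatrix}.\tag{2.2}
$$

The product $s_jt_j$ is affine in $\beta$ and does not depend on $\tau^2$. As a result, differentiating $t_j$ and $u_j$ produces no new random variable.

**Lemma 2.1.** *With gradients in $(\beta,\tau^2)$ written as rows,*

$$
\nabla t_j=-\Big(u_j,\ \frac{t_j}{2s_j^2}\Big),\qquad
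\nabla u_j=t_j\Big(\omega_j^2,\ -\frac{\beta k_j}{s_j^2}\Big)-u_j\Big(2\beta k_j,\ \frac1{2s_j^2}\Big).\tag{2.3}
$$

*Under Assumption 1, at $(\beta_0,\tau_0^2)$ the variables $t_j\sim\mathrm N(0,1)$ and $u_j\sim\mathrm N(m_j,\omega_j^2)$ are independent.*

### 2.2. Asymptotic normality

**Assumption 4** (Loss function). (a) $\rho$ is even, $\delta\neq0$ and $\delta+c_3\neq0$. (b) $\rho''$ exists, is bounded, and is Lipschitz with constant $L\ge0$.

With all quantities evaluated at $(\beta_0,\tau_0^2)$, let

$$
V_1=\sum_{j=1}^p\begin{pmatrix}c_1(m_j^2+\omega_j^2)&0\\0&2c_2k_j^2\end{pmatrix},\qquad
V_2=\sum_{j=1}^p\begin{pmatrix}\delta m_j^2&\delta\beta_0k_j/s_j^2\\0&(\delta+c_3)k_j/(2s_j^2)\end{pmatrix}.
$$

**Theorem 2.1.** *Suppose that Assumptions 1–4 hold and that*

$$
p=\Theta(n),\qquad \|\gamma\|_3\to0,\qquad L\|\gamma\|_3^3=O(p^{-1/2}).\tag{2.4}
$$

*Let $(\hat\beta,\hat\tau^2)$ be a root of $\psi$ with probability tending to one, and suppose it is consistent: $\hat\beta-\beta_0\overset p\to0$ and $p(\hat\tau^2-\tau_0^2)\overset p\to0$. Then*

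$$
\big(V_2^{-1}V_1V_2^{-T}\big)^{-1/2}
\begin{pmatrix}\hat\beta-\beta_0\\ \hat\tau^2-\tau_0^2\end{pmatrix}
\overset d\to\mathrm N(0,I_2).\tag{2.5}
$$

This contains Theorem 5.2 of [13]. That theorem also assumes consistency, and it requires $\|\gamma\|_3^3=O(p^{-1/2})$ and bounded $\rho',\rho'',\rho'''$. Three details help in comparing the statements.

1. Assumption 4(a) is implicit in [13]. The proof there takes $\rho'$ to be odd, and the statement inverts $V_2$.
2. Our $V_1,V_2$ are the matrices $\tilde V_1^{(\rho)},\tilde V_2^{(\rho)}$ of [13]. The symbol $\Gamma_j$ in those matrices stands for the mean $\beta_0\gamma_j$, as it does in their derivation.
3. The arXiv version of [13] prints the exponent in (2.5) as $1/2$, which is a misprint.

### 2.3. Practical issues

The data analyses in [13] use the losses of Tukey and Huber, and neither is three times differentiable. Tukey's loss satisfies Assumption 4(b). The next result covers Huber's loss, and also shows that a consistent root is available.

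**Theorem 2.2.** *(a) Under Assumptions 1–4 and (2.4), with probability tending to one $\psi$ has exactly one root satisfying $\|(\beta-\beta_0,\ n\tau^2-n\tau_0^2)\|\le n^{-1/4}$.*

*(b) Suppose $p=\Theta(n)$ and $\|\gamma\|_3^3=O(p^{-1/2})$, in place of (2.4). Then in Theorem 2.1 and in part (a), Assumption 4(b) may be replaced by the condition that $\rho'$ is Lipschitz on $\mathbb R$ and continuously differentiable outside a finite set.*

Here $\tau^2$ is treated as a real parameter, which (2.1) permits near zero. The root in (a) has $\hat\tau^2>0$ for large $n$ if $p\tau_0^2$ is bounded away from zero.

## 3. Squared error loss: Consistency from a maximal inequality

In this section $\rho(r)=r^2/2$, so $\delta=c_1=c_2=c_3=1$ and $L=0$. For this loss [13] proves consistency instead of assuming it. We recover both of its consistency theorems from one elementary inequality, Lemma A.1.

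### 3.1. No pleiotropy

When $\tau_0^2$ is known to be zero, the profile score estimator $\hat\beta$ minimizes $Q(\beta)=\sum_jt_j(\beta,0)^2$ over $\mathbb R$. Let $W_1=\sum_j(m_j^2+\omega_j^2)$ and $W_2=\sum_jm_j^2$, evaluated at $(\beta_0,0)$.

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold with $\tau_0^2=0$, and that $p/(n^2\|\gamma\|_2^4)\to0$. Then $\hat\beta$ exists with probability tending to one, is consistent, and satisfies*

$$
\frac{W_2}{\sqrt{W_1}}(\hat\beta-\beta_0)\overset d\to\mathrm N(0,1).
$$

This contains Theorems 3.1 and 3.2 of [13]. The latter assumes in addition that the average instrument strength diverges, or that $p\to\infty$ and $\|\gamma\|_3/\|\gamma\|_2\to0$. Conditioning on the $u_j$, as in Kleibergen's test [3], makes both alternatives unnecessary.

### 3.2. Systematic pleiotropy

With $\tau_0^2$ unknown, a root of $\psi$ is called an adjusted profile score estimator.

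**Theorem 3.2.** *Suppose that Assumptions 1–3 hold, $p\to\infty$ and $p/n^2\to0$. Let $\mathcal B\subset\mathbb R\times[0,\infty)$ be bounded.*

*(a) All roots of $\psi$ with $(\hat\beta,p\hat\tau^2)\in\mathcal B$ are consistent. If $p=\Theta(n)$ and $\|\gamma\|_3\to0$, they satisfy (2.5).*

*(b) If $\mathcal B$ contains a disc of fixed radius about $(\beta_0,p\tau_0^2)$, such a root exists with probability tending to one.*

This recovers Theorems 4.1 and 4.2 of [13].

## 4. Discussion

Lemma 2.1 shows that, near the truth, RAPS behaves like a robust regression with errors $t_j$ and independent regressors $u_j$. In an ordinary regression, the variance and the expected slope of the score would both be proportional to $\sum_j\mathbb E[u_j^2]=\sum_j(m_j^2+\omega_j^2)$. Here the regressor moves with $\beta$. The term $\omega_j^2t_j$ in (2.3) removes $\omega_j^2$ from the slope and leaves it in the variance. This is the information bias described in [13].

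We have not settled whether every RAPS root in a given bounded set is consistent, a question left open in [13]. Theorem 2.2(a) is only local. As in [13], the theorems assume normal direct effects and say nothing about contaminated ones.

## Appendix A. Proofs

Below, $c$ and $C$ denote positive constants that do not depend on $j$ or $n$.

### A.1. Proof of Lemma 2.1 and Theorem 2.1

**Units.** We multiply all genetic effects by $\sqrt n$ and write

$$
(x_j,y_j,g_j)=\sqrt n\,(\hat\gamma_j,\hat\Gamma_j,\gamma_j),\qquad
(a_j,b_j,v)=n\,(\sigma_{Xj}^2,\sigma_{Yj}^2,\tau^2),\qquad \theta=(\beta,v)^T.
$$

These units are used throughout the Appendix. Thus $s_j^2=a_j\beta^2+b_j+v$, with $a_j,b_j\in[c_\sigma,c'_\sigma]$. The other quantities in (2.1), the score $\psi$, the matrix $V_1$ and the form of (2.3) are unchanged. The second column of $V_2$ is divided by $n$, so the product of $V_2$ with the estimation error is also unchanged. We drop the index $j$ when considering one variant.

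**Proof of Lemma 2.1.** Let primes denote derivatives in $\beta$. Then $s'/s=\beta k$ and $s''/s=\omega^2$. Differentiating $st=y-\beta x$ twice and dividing by $s$ gives $u'=\omega^2t-2\beta ku$. Also $\partial_vt=-t/(2s^2)$, so

$$
\partial_vu=\Big(\frac{t}{2s^2}\Big)'=-\frac{u}{2s^2}-\frac{\beta kt}{s^2}.
$$

This proves (2.3).

At $\theta_0$, the variables $x\sim\mathrm N(g,a)$ and $y\sim\mathrm N(\beta g,b+v)$ are independent. The linear forms

$$
t=\frac{y-\beta x}{s},\qquad u=\frac{a\beta y+(b+v)x}{s^3}
$$

have means $0$ and $m$, variances $1$ and $\omega^2$, and covariance $\{a\beta(b+v)-\beta(b+v)a\}/s^4=0$. Being jointly normal, they are independent. ∎

**Proof of Theorem 2.1.** Since $p=\Theta(n)$, the point $\theta_0$ stays bounded and $\hat\theta-\theta_0\overset p\to0$.

*Step 1: moments at $\theta_0$.* The function $\rho'$ is odd, and $\chi$ is even with $\mathbb E\chi(R)=0$. By Lemma 2.1, the two components of $\phi$ are therefore centered and uncorrelated, with variances $c_1(m^2+\omega^2)$ and $2c_2k^2$. So $\psi(\theta_0)$ has mean zero and variance $V_1$.

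The two rows of $\nabla\phi$ are

$$
\rho''(t)\,u\,\nabla t+\rho'(t)\,\nabla u
\qquad\text{and}\qquad
k\{\rho'(t)+t\rho''(t)\}\nabla t+\{t\rho'(t)-\delta\}\nabla k.\tag{A.1}
$$

Substitute (2.3). Every term that is odd in $t$ has mean zero, and so does the term containing $\nabla k$. What remains is

$$
-\mathbb E\nabla\phi=
\begin{pmatrix}
\mathbb E[\rho''(R)]\,(m^2+\omega^2)-\delta\omega^2&\delta\beta_0k/s^2\\
0&(\delta+c_3)k/(2s^2)
\end{pmatrix}.
$$

Integration by parts gives $\mathbb E\rho''(R)=\delta$. Hence $\mathbb E\nabla\psi(\theta_0)=-V_2$.

We have $s_j,k_j,\omega_j=\Theta(1)$ and $\sum_jm_j^2=\Theta(n)$. Also $c_1,c_2>0$, because $\delta\ne0$ prevents the continuous functions $\rho'$ and $\chi$ from vanishing identically. Thus $V_1$ and $V_2$ are triangular, with entries $O(n)$ and diagonal entries of exact order $n$. Their inverses are therefore $O(1/n)$.

*Step 2: one envelope.* Let $M_j=1+|x_j|+|y_j|$, so that $\sum_j\mathbb EM_j^r=O(n+n^{r/2}\|\gamma\|_r^r)$ for $r=2,3,4$. By (2.4) and $\|\gamma\|_4\le\|\gamma\|_3$,

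$$
\sum_j\mathbb E(M_j^2+LM_j^3)=O(n),\qquad
\sum_j\mathbb EM_j^3=o(n^{3/2}),\qquad
\sum_j\mathbb EM_j^4=o(n^2).\tag{A.2}
$$

On the disc $\|\theta-\theta_0\|\le c_\sigma/2$ we have $s^2\ge c_\sigma/2$. So $k$ and the coefficients of the linear forms $t,u$ are uniformly bounded there, together with their derivatives of any fixed order. Since $\rho'$ is Lipschitz and $\rho'(0)=0$, each of

$$
t,\quad u,\quad \nabla t,\quad \nabla u,\quad \rho'(t)
$$

has supremum and Lipschitz constant at most $CM$ on the disc. Every product in (A.1) has at most two factors from this list. Its only other possible random factor is $\rho''(t)$, which is bounded and $CLM$-Lipschitz. Therefore

$$
\|\nabla\phi_j(\theta_0)\|\le CM_j^2,\qquad
\|\nabla\phi_j(\theta)-\nabla\phi_j(\theta_0)\|\le C(M_j^2+LM_j^3)\|\theta-\theta_0\|.\tag{A.3}
$$

By (A.2) and independence across $j$, the first bound and Chebyshev's inequality give $\nabla\psi(\theta_0)=-V_2+o_p(n)$. The second bound and Markov's inequality show that $\nabla\psi$ has Lipschitz constant $O_p(n)$ on the disc. So, for every sequence $\epsilon_n\to0$,

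$$
\sup_{\|\theta-\theta_0\|\le\epsilon_n}\|\nabla\psi(\theta)+V_2\|=o_p(n).\tag{A.4}
$$

*Step 3: conclusion.* The independence of $t_j$ and $u_j$ gives $\mathbb E\|\phi_j(\theta_0)\|^3\le C(1+\mathbb E|u_j|^3)\le C\,\mathbb EM_j^3$. By (A.2) and Lyapunov's central limit theorem, $V_1^{-1/2}\psi(\theta_0)\overset d\to\mathrm N(0,I_2)$.

Choose $\epsilon_n\to0$ with $\mathbb P(\|\hat\theta-\theta_0\|\le\epsilon_n)\to1$. Integrating $\nabla\psi$ along the segment from $\theta_0$ to the root $\hat\theta$ and using (A.4), we get

$$
\psi(\theta_0)=\{V_2+o_p(n)\}(\hat\theta-\theta_0).
$$

Hence $\hat\theta-\theta_0=O_p(n^{-1/2})$, and

$$
V_1^{-1/2}V_2(\hat\theta-\theta_0)=V_1^{-1/2}\psi(\theta_0)+o_p(1)\overset d\to\mathrm N(0,I_2).
$$

The left side is the same in the original units. There, multiplying it by the nonrandom orthogonal matrix $(V_2^{-1}V_1V_2^{-T})^{-1/2}V_2^{-1}V_1^{1/2}$ gives the left side of (2.5). This preserves the limit, because the orthogonal group is compact and leaves $\mathrm N(0,I_2)$ invariant. ∎

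### A.2. Proof of Theorem 2.2

(a) Consider the map $\theta\mapsto\theta+V_2^{-1}\psi(\theta)$ on the closed disc of radius $n^{-1/4}$ about $\theta_0$. By (A.4) its Lipschitz constant is $o_p(1)$, and it moves the center by $O_p(n^{-1/2})$. With probability tending to one it is a contraction of the disc into itself, and so has exactly one fixed point.

(b) Set $\rho''=0$ on the exceptional set. Along any segment in the disc of Step 2, $t_j$ is analytic, so it is constant or meets that set finitely often. In either case, integrating (A.1) along the segment gives the increment of $\phi_j$. The only part of the argument that changes is the second bound in (A.3).

Let $\eta(r,h)=\sup_{|d|\le h}|\rho''(r+d)-\rho''(r)|$. This function is bounded, and it tends to zero as $h\to0$ for almost every $r$. The count of factors in Step 2 now gives

$$
\sup_{\|\theta-\theta_0\|\le\epsilon_n}\|\nabla\phi_j(\theta)-\nabla\phi_j(\theta_0)\|
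\le CM_j^2\big\{\epsilon_n+\eta\big(t_j(\theta_0),C\epsilon_nM_j\big)\big\}.
$$

Fix $K>0$, split according to whether $M_j\le K$, and use $\sum_j\mathbb EM_j^3=O(n)$. The sum of the right sides has expectation at most

$$
Cn\big\{\epsilon_n+K^2\,\mathbb E\,\eta(R,C\epsilon_nK)+1/K\big\}.
$$

This is $o(n)$ by dominated convergence, on letting $n\to\infty$ and then $K\to\infty$. So (A.4) still holds. ∎

### A.3. Proof of Theorem 3.1

This proof and the next use the following instance of a standard Sobolev inequality.

**Lemma A.1.** *Let $F(z)=\sum_j\{f_{j1}(z)x_j^2+f_{j2}(z)x_jy_j+f_{j3}(z)y_j^2\}$, where $z$ ranges over a fixed compact interval or rectangle. Suppose the $f_{ji}$ are nonrandom and smooth, and their derivatives of orders $0,1,2$ are bounded uniformly in $j$ and $n$. Under Assumptions 1 and 2,*

$$
\sup_z|F(z)-\mathbb EF(z)|=O_p(\Delta),\qquad
\Delta^2=(1+v_0)\sum_jg_j^2+p(1+v_0)^2.
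$$

*Proof.* Each of $x_j^2,x_jy_j,y_j^2$ has variance at most $C\{(1+v_0)g_j^2+(1+v_0)^2\}$. So at every $z$, the variable $G=F-\mathbb EF$ and its derivatives of order at most two have mean absolute value at most $C\Delta$.

On an interval, $\sup|G|\le C\int(|G|+|G'|)$. On a rectangle, applying this in each variable gives $\sup|G|\le C\int(|G|+|\partial_1G|+|\partial_2G|+|\partial_1\partial_2G|)$. Taking expectations proves the lemma. ∎

In Theorem 3.1 we have $v_0=0$, $W_2=\Theta(\sum_jg_j^2)$ and $p=o(W_2^2)$. Hence $W_2\to\infty$ and $\Delta=o(W_2)$. Writing $\beta=\tan z$ gives

$$
t_j^2=\frac{(y_j\cos z-x_j\sin z)^2}{b_j\cos^2z+a_j\sin^2z},
$$

so Lemma A.1 applies to $Q$ on $|z|\le\pi/2$. It also applies to $Q''(\beta)$ on $|\beta-\beta_0|\le1$. Therefore

$$
\sup_{\beta\in\mathbb R}|Q-\mathbb EQ|+\sup_{|\beta-\beta_0|\le1}|Q''-\mathbb EQ''|=o_p(W_2).\tag{A.5}
$$

The mean of $Q$ is

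$$
\mathbb EQ(\beta)=p+(\beta-\beta_0)^2\sum_j\frac{g_j^2}{a_j\beta^2+b_j}
\ \ge\ \mathbb EQ(\beta_0)+cW_2\frac{(\beta-\beta_0)^2}{1+\beta^2}.
$$

The last fraction is bounded away from zero outside any neighborhood of $\beta_0$. By (A.5), a minimizer exists with probability tending to one, and all minimizers are consistent.

The formula for $\mathbb EQ$ also gives $\mathbb EQ''(\beta)=2W_2\{1+O(|\beta-\beta_0|)\}$ near $\beta_0$. Since $Q'(\hat\beta)=0$, the mean value theorem and (A.5) give

$$
\{1+o_p(1)\}\,W_2(\hat\beta-\beta_0)=-\tfrac12Q'(\beta_0)=\sum_jt_ju_j.
$$

By Lemma 2.1 and conditioning on the $u_j$, the ratio $\sum_jt_ju_j/(\sum_ju_j^2)^{1/2}$ is exactly standard normal. Finally, $\sum_ju_j^2$ has mean $W_1\to\infty$ and variance $\sum_j(4m_j^2\omega_j^2+2\omega_j^4)=O(W_1)$. It therefore equals $W_1\{1+o_p(1)\}$, and the theorem follows. ∎

### A.4. Proof of Theorem 3.2

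The contrast $\psi_1-\beta\psi_2$ and the use of the Poincaré–Miranda theorem below are taken from [13, Appendix B.4]. Lemma A.1 supplies the uniformity.

Let $w_j=(1+v)/s_j^2$. Since $u_j=x_j/s_j+\beta k_jt_j$, the roots of $\psi$ are the common zeros of

$$
\begin{aligned}
F_1&=(1+v)(\psi_1-\beta\psi_2)=\sum_jw_j\{x_jy_j-\beta(x_j^2-a_j)\},\\
F_2&=(1+v)^2\psi_2=\sum_ja_jw_j^2\{(y_j-\beta x_j)^2-s_j^2\}.
\end{aligned}
$$

With $q=1/(1+v)$ we have $w_j=\{q(a_j\beta^2+b_j)+1-q\}^{-1}$. For bounded $\beta$ and $q\in[0,1]$, this is $\Theta(1)$ and has uniformly bounded derivatives. So Lemma A.1 applies to the random parts of $F_1$ and $F_2$, with $z=(\beta,q)$. Because $v_0=O(n/p)$, we have $\Delta^2=O((n+p)^2/p)=o(n^2)$.

Put $\lambda=p\tau^2=pv/n$ and $\lambda_0=p\tau_0^2$. Computing the means of $F_1$ and $F_2$, we obtain, uniformly over $(\beta,\lambda)\in\mathcal B$,

$$
\frac{F_1}{n}=(\beta_0-\beta)A_1+o_p(1),\qquad
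\frac{F_2}{n}=(\beta-\beta_0)^2A_2+(\lambda_0-\lambda)A_3+o_p(1).\tag{A.6}
$$

Here $A_1=n^{-1}\sum_jw_jg_j^2$, $A_2=n^{-1}\sum_ja_jw_j^2g_j^2$ and $A_3=p^{-1}\sum_ja_jw_j^2$ lie between positive constants.

(a) At a root, the first relation in (A.6) gives $\hat\beta-\beta_0=o_p(1)$. The second then gives $\hat\lambda-\lambda_0=o_p(1)$. Theorem 2.1 with $L=0$ yields (2.5).

(b) Take the square $|\beta-\beta_0|\le\epsilon$, $|\lambda-\lambda_0|\le\epsilon$, with $\epsilon$ small and fixed. By (A.6), with probability tending to one, $F_1$ is positive on the side $\beta=\beta_0-\epsilon$ and negative on the opposite side. The same holds for $F_2$ and the side $\lambda=\lambda_0-\epsilon$. The Poincaré–Miranda theorem states that two continuous functions with this sign pattern have a common zero in the square. ∎
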